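\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vT}{\boldsymbol{T}}
\newcommand{\vV}{\boldsymbol{V}}
\newcommand{\vX}{\boldsymbol{X}}
\newcommand{\vZ}{\boldsymbol{Z}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vSigma}{\boldsymbol{\Sigma}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{Le}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{re}[theorem]{Remark}

\begin{document}
\title{\Large\bf Validity of the Pearson approximation in high-dimensional
split-plot designs with arbitrary covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
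\maketitle

\begin{abstract}
\noindent
Sattler and Pauly derived the limit laws of a standardized quadratic form in
split-plot designs whose groups may differ in dimension. Their test takes its
critical value from Pearson's three-moment approximation and was justified for
two of these laws, the normal and the standardized $\chi^2_1$ law. We remove the
corresponding condition on the eigenvalues. At every level $\alpha$ between
$1-\Phi(\sqrt3)=0.0416\ldots$ and $0.1024\ldots$, in particular at $5\%$ and
$10\%$, the Pearson critical value is shown to be conservative for every
nonnegative Gaussian quadratic form and for every limit law of such forms. The
test therefore keeps its level asymptotically, uniformly in the covariance
matrices, the dimensions, the hypothesis and the number of groups. We give a
necessary and sufficient condition for it to be asymptotically exact. The
constant $1-\Phi(\sqrt3)$ is sharp, as the test is liberal for some designs at
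each smaller level. For these levels we provide a valid critical value that
uses the same three trace estimators.
\end{abstract}

\noindent\textbf{Keywords:} High-dimensional data, quadratic forms, split-plot
designs, Pearson approximation, extremal probabilities.

\section{MOTIVATION AND INTRODUCTION}\label{int}

A split-plot design compares independent groups of subjects, each of which is
measured several times. If the measurements outnumber the subjects, the
empirical covariance matrices are singular, and tests are usually based on the
squared length of a projection of the group means. The null distribution of this
statistic depends on all eigenvalues of an unknown matrix. A common remedy is to
estimate three traces only, and to take the critical value from a shifted and
scaled $\chi^2$ distribution with the same first three moments. This
approximation goes back to \citet{pearson} and \citet{imhof}. It was used for
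high-dimensional repeated measures by \citet{peb}, \citet{sp18} and
\citet{s21}, and for the Behrens--Fisher problem by \citet{zz}.

\citet{sp22} extended the approach to groups with different dimensions. Their
Theorems 3.1 and 3.2 describe a continuum of limit laws for the test statistic,
indexed by the limits of the normalized eigenvalues
$\beta_1\ge\beta_2\ge\dots$. Together with their Theorem 3.3, this yields an
asymptotic level $\alpha$ test if $\beta_1\to0$ or $\beta_1\to1$. The same two
cases underlie the recent implementation described in \citet{hdrm}. They exclude,
for instance, factor models with two factors of comparable strength. For most
spectra the Pearson law differs from the true law even in the limit, so the
validity of the test depends on the sign of an error that does not vanish.

To our knowledge, no general result on this sign is available. The bounds of
\citet{be} and \citet{zhang}, like those of \citet{bailly} for the two-moment
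approximation, concern the absolute error. \citet{wx} note that the existing
$\chi^2$-type tests rely on eigenvalue conditions, and avoid them for two samples
by changing to a randomization procedure. Extremal tail probabilities of Gaussian
quadratic forms were found by \citet{sb} when the mean is prescribed.
\citet{hallman} compares tails, in a suitable tail region, when the variance is
prescribed. For the Pearson approximation one has to prescribe the skewness as
well, and the comparison is needed at the usual levels.

We prove such a comparison. For a level $\alpha\le0.1$, the Pearson critical
value is conservative for all spectra if and only if $\alpha\ge1-\Phi(\sqrt3)$.
This is an exact inequality in every dimension. It shows that at $5\%$ and $10\%$
the test of \citet{sp22} is asymptotically valid as it stands, with no condition
on the eigenvalues. At smaller levels, we show that a valid critical value is
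obtained by maximizing over a one-parameter family of laws.

The proof is variational. The idea of perturbing the weights of an extremal
form, and of writing the derivatives as densities of the form plus independent
exponential variables, is taken from \citet{sb}; see also \citet{bdhp} and
\citet{rs}. The step we add is a first-order differential equation in the scale
of the exponential variable. At an extremal point its inhomogeneous term reduces
to a quadratic polynomial, whose two roots restrict the extremal law. The
constant $\sqrt3$ also occurs in the theorem of \citet{bs} on Student's test
with unequal variances, which is of a similar kind but is not used here.

Section~\ref{mod} fixes the model and the asymptotic framework. The results are
stated in Section~\ref{Test} and illustrated in Section~\ref{example}.
Section~\ref{concl} concludes, and all proofs are given in the appendix.

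\section{\textsc{Statistical Model and Hypotheses}}\label{mod}

We work in the model of \citet{sp22}. The observations are independent vectors
\[
\vX_{i,j}\sim\mathcal N_{d_i}(\vmu_i,\vSigma_i),\qquad j=1,\dots,n_i,\quad
i=1,\dots,a,
\]
with positive definite $\vSigma_i$. Put $N=\sum_in_i$, $D=\sum_id_i$ and
$\vmu=(\vmu_1^\top,\dots,\vmu_a^\top)^\top$. For a symmetric idempotent matrix
$\vT\in\R^{D\times D}$, $\vT\ne\boldsymbol0$, the null hypothesis is
$\mathcal H_0:\vT\vmu=\boldsymbol0$. Our only asymptotic assumption is
\begin{equation}\label{frame}
n_{\min}=\min(n_1,\dots,n_a)\to\infty .
\end{equation}
Along the sequence, $a$, $d_i$, $\vSigma_i$ and $\vT$ may vary arbitrarily. This
contains the three frameworks of \citet{sp22}.

\section{Test statistics and their asymptotics}\label{Test}

Let $\overline\vX\in\R^D$ be the stacked vector of group means, and set
\[
Q_N=N\,\overline\vX^\top\vT\overline\vX,\qquad
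\vV_N=\bigoplus_{i=1}^a\frac N{n_i}\vSigma_i,\qquad
t_j=\tr\big((\vT\vV_N)^j\big),\qquad
\widetilde W_N=\frac{Q_N-t_1}{\sqrt{2t_2}} .
\]
Let $\mathcal B$ be the set of all sequences $b_1\ge b_2\ge\dots\ge0$ with
$\sum_sb_s^2\le1$. For $b\in\mathcal B$ define
\[
G_b=\sum_{s\ge1}b_s\frac{C_s-1}{\sqrt2}+\Big(1-\sum_{s\ge1}b_s^2\Big)^{1/2}Z,
\qquad f(b)=\Big(\sum_{s\ge1}b_s^3\Big)^{-2}\in[1,\infty],
\]
where $C_s\sim\chi_1^2$ and $Z\sim\mathcal N(0,1)$ are independent. Let
$\beta\in\mathcal B$ consist of the ordered eigenvalues of
$\vT\vV_N\vT/\sqrt{t_2}$, followed by zeros. Under $\mathcal H_0$,
diagonalization shows that $\widetilde W_N$ has the law of $G_\beta$. The limit
laws in Theorem 3.1 of \citet{sp22} are of the form $G_b$ as well.

The Pearson approximation replaces $G_b$ by $K_{f(b)}$, where
$K_f=(\chi_f^2-f)/\sqrt{2f}$ and $K_\infty=Z$. For $\widetilde W_N$ the degrees
of freedom are $f_P=f(\beta)=t_2^3/t_3^2$. We write $K_{f;1-\alpha}$ for the
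$(1-\alpha)$-quantile of $K_f$. A sequence $b$ is called \emph{flat} if $b=0$,
or if $b_1=\dots=b_r=r^{-1/2}$ for some $r$. In these cases $G_b$ and $K_{f(b)}$
have the same law. Finally, with $\Phi$ the standard normal distribution
function, let
\[
\alpha_0=1-\Phi(\sqrt3)=0.0416\ldots,\qquad
\alpha_1=\PP(\chi_1^2>8/3)=0.1024\ldots .
\]
Our main result applies both to $\widetilde W_N$, for every finite design, and to
all of its limit laws.

\begin{theorem}\label{main}\leavevmode
\begin{itemize}
\item[a)] If $\alpha_0\le\alpha\le\alpha_1$, then
\[
\PP\big(G_b>K_{f(b);1-\alpha}\big)\le\alpha\qquad\text{for all }b\in\mathcal B,
\]
with equality if and only if $b$ is flat.
\item[b)] If $0<\alpha<\alpha_0$, then $\PP(G_b>K_{f(b);1-\alpha})>\alpha$ for
$b=(\varepsilon,0,0,\dots)$ and all sufficiently small $\varepsilon>0$.
Moreover, for every $\gamma>0$,
\[
\alpha^{-\gamma}\sup_{b\in\mathcal B}\PP\big(G_b>K_{f(b);1-\alpha}\big)\to\infty
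\qquad\text{as }\alpha\to0 .
\]
\end{itemize}
\end{theorem}

Part b) matters for small levels, such as those arising from a Bonferroni
correction. There a larger critical value is needed. For real numbers
$1\le g\le f<\infty$ and independent $K_g$ and $Z$, put
\[
K_{f,g}=(g/f)^{1/6}K_g+\big(1-(g/f)^{1/3}\big)^{1/2}Z .
\]
All these variables have the first three moments of $K_f=K_{f,f}$. Denote their
quantiles by $K_{f,g;1-\alpha}$, and define
\[
K^+_{f;1-\alpha}=\max_{1\le g\le f}K_{f,g;1-\alpha},\qquad
K^+_{\infty;1-\alpha}=\Phi^{-1}(1-\alpha).
\]

\begin{theorem}\label{alllevels}
If $0<\alpha\le\alpha_1$, then $\PP(G_b>K^+_{f(b);1-\alpha})\le\alpha$ for all
$b\in\mathcal B$. If $\alpha_0\le\alpha\le\alpha_1$, then
$K^+_{f;1-\alpha}=K_{f;1-\alpha}$ for all $f\in[1,\infty]$.
\end{theorem}

To obtain tests, we use the trace estimators $B_1,B_2,B_3$ of \citet{sp22}.
Suppose that $n_{\min}\ge6$. For $\ell\le n_{\min}$ let $\vxi_\ell$ be the
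stacked vector of the $\sqrt{N/n_i}\,\vX_{i,\ell}$, $i=1,\dots,a$, and put
$\vZ_{\ell\ell'}=\vT(\vxi_\ell-\vxi_{\ell'})/\sqrt2$. Then $B_1$, $B_2$ and $B_3$
are the U-statistics in $\vxi_1,\dots,\vxi_{n_{\min}}$ with kernels
\[
\vZ_{12}^\top\vZ_{12},\qquad(\vZ_{12}^\top\vZ_{34})^2,\qquad
(\vZ_{12}^\top\vZ_{34})(\vZ_{34}^\top\vZ_{56})(\vZ_{56}^\top\vZ_{12}).
\]
They may be averaged over any number of relabellings of the subjects within the
groups, chosen independently of the data. We need the following standard bound.

\begin{Le}\label{est}
There is a universal constant $C$ such that
$\E(B_j-t_j)^2\le C\,t_2^{\,j}/n_{\min}$ for $j=1,2,3$.
\end{Le}

With $W_N=(Q_N-B_1)/\sqrt{2B_2}$ and $\hat f_P=B_2^3/B_3^2$, the Pearson test of
\citet{sp22} and its modification are
\[
\varphi_N=\ind\{W_N>K_{\hat f_P;1-\alpha}\},\qquad
\varphi_N^+=\ind\{W_N>K^+_{\max(1,\hat f_P);1-\alpha}\}.
\]

\begin{theorem}\label{tests}
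Assume $\mathcal H_0$ and \eqref{frame}.
\begin{itemize}
\item[a)] If $\alpha_0\le\alpha\le\alpha_1$, then $\limsup\E\varphi_N\le\alpha$.
Furthermore, $\E\varphi_N\to\alpha$ if and only if
\begin{equation}\label{exact}
\frac{t_4}{t_2^2}-\frac{t_3^2}{t_2^3}\to0 .
\end{equation}
\item[b)] If $0<\alpha<\alpha_0$, there is a sequence of designs with
$\lim\E\varphi_N>\alpha$.
\item[c)] If $0<\alpha\le\alpha_1$, then $\limsup\E\varphi_N^+\le\alpha$.
\end{itemize}
\end{theorem}

\begin{re}\leavevmode
\begin{itemize}
\item[1)] The $\beta_s$ need not converge. Since the sequence of designs is
arbitrary, the level bounds in a) and c) also hold for the supremum of the
type-I error over all designs with $n_{\min}\ge m$, as $m\to\infty$.
\item[2)] The cases $\beta_1\to0$ and $\beta_1\to1$ treated by \citet{sp22} both
satisfy \eqref{exact}.
\item[3)] For integer $g$, the law of $K_{f,g}$ is that of some $G_b$ with
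$f(b)=f$. Hence $K^+_{f;1-\alpha}$ cannot be lowered whenever the maximum in its
definition is attained at an integer. For $\alpha_0\le\alpha\le\alpha_1$ this is
the case for every integer $f$.
\item[4)] Theorems~\ref{main} and \ref{alllevels} apply to any statistic whose
limit laws are of the form $G_b$. An example is the Chen--Qin statistic for
non-normal data under the assumptions of \citet[Corollary 1]{wx}.
\end{itemize}
\end{re}

\section{Example}\label{example}

We illustrate the results with a case in which the limiting type-I error has a
closed form, so that no simulation is needed. Suppose that
$\beta_1,\beta_2\to2^{-5/6}$ and $\beta_3\to0$, as may happen with two equally
strong factors and many small eigenvalues. Then $f_P\to8$, and $W_N$ converges in
law to $K_{8,2}$. Convolving an exponential with a normal law gives
\[
\PP(K_{8,2}>x)=1-\Phi(y/\sigma)+e^{\sigma^2/2-y}\,\Phi(y/\sigma-\sigma),
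\qquad y=1+2^{1/3}x,\quad\sigma^2=2^{2/3}-1 .
\]
The resulting values, rounded, are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$\alpha$ & $0.10$ & $0.05$ & $0.01$ & $0.001$\\
\midrule
$K_{8;1-\alpha}$ & $1.340$ & $1.877$ & $3.023$ & $4.531$\\
$\lim\E\varphi_N$ & $0.091$ & $0.046$ & $0.011$ & $0.0016$\\
\bottomrule
\end{tabular}
\end{center}
The test is conservative at the two levels in $[\alpha_0,\alpha_1]$ and liberal
at the two smaller ones. These numbers are not used in the proofs.

\section{Conclusion}\label{concl}

At the levels $5\%$ and $10\%$, the Pearson test for high-dimensional split-plot
designs needs no assumption on the eigenvalues. It is asymptotically valid for
all covariance matrices, and asymptotically exact precisely under \eqref{exact}.
Below the level $1-\Phi(\sqrt3)$ this guarantee is lost, and the critical value
$K^+_{f;1-\alpha}$ restores it without further estimation.

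We do not claim that the upper endpoint $\alpha_1$ is optimal, and the largest
level at which Theorem~\ref{main} a) holds remains to be found. Also, while the
inequalities for $\widetilde W_N$ hold for all sample sizes, those for the tests
with estimated traces are asymptotic in $n_{\min}$.

\section{Appendix}

\subsection{Auxiliary results}

We embed the variables $G_b$ in a larger class that also contains the Pearson
laws. Consider
\begin{equation}\label{Y}
Y=\tau Z+\sum_js_j(\Gamma_j-k_j),
\end{equation}
where $\tau\ge0$, the \emph{scales} $s_j>0$ are distinct, $\Gamma_j$ is gamma
distributed with \emph{shape} $k_j>0$ and scale one, and all variables are
independent. The scales are either finite in number or form a null sequence with
$\sum_jk_js_j^2<\infty$. Put
\[
\nu=\tau^2\delta_0+\sum_jk_js_j^2\delta_{s_j},\qquad m_2=\int\nu(ds),\qquad
m_3=\int s\,\nu(ds),
\]
and assume $m_2>0$. Then $Y$ has a continuous law, variance $m_2$, third moment
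$2m_3$ and cumulant generating function
\[
\Lambda(t)=\int\frac{-\log(1-st)-st}{s^2}\,\nu(ds),
\]
where the integrand is $t^2/2$ at $s=0$. For $Y=G_b$, the scales are the distinct
positive values of $\sqrt2\,b_s$, the shapes are half their multiplicities,
$m_2=1$ and $f(b)=2/m_3^2$.

For imaginary $t$ the integrand in $\Lambda$ is continuous in $s$. The theorems
of L\'evy and P\'olya therefore give the following fact.
\begin{itemize}
\item[(C)] If measures $\nu_n$ of this kind live on a common bounded interval and
converge weakly to another one, then their moments converge, and the associated
distribution functions converge uniformly.
\end{itemize}
Since $b_s\le s^{-1/2}$ on $\mathcal B$, (C) applies whenever
$b^{(n)}\to b$ coordinatewise in $\mathcal B$.

Fix $x>0$, a number $R$ larger than all scales, and $0<t_0<1/R$. Let
\[
\langle g\rangle=\frac1{2\pi i}\int g(t)\,e^{\Lambda(t)-xt}\,dt,
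\]
where the contour consists of the two rays $t_0+\rho e^{\pm i\pi/3}$,
$\rho\ge0$, and is oriented upwards. Define
\[
F=\PP(Y>x),\qquad c(r)=\Big\langle\frac1{1-rt}\Big\rangle\quad(0\le r\le R).
\]
Thus $c(r)$ is the density at $x$ of $Y$ plus an independent exponential variable
with mean $r$. For smooth $\phi$ let
\[
\mathcal D\phi(r)=r^2\phi'(r)+(r-x)\phi(r)
+\int\frac{\phi(r)-\phi(s)}{r-s}\,\nu(ds).
\]
Difference quotients with equal arguments are always read as derivatives.

\begin{Le}\label{deriv}
The function $c$ is smooth, $c(0)>0$, and $F$ is continuously differentiable in
$x$ and in any finite set of the parameters of $Y$, with
\begin{gather*}
\frac{\partial F}{\partial x}=-c(0),\qquad
\frac{\partial F}{\partial(\tau^2)}=\frac{c'(0)}2,\\
\frac{\partial F}{\partial s_j}=k_j\big(c(s_j)-c(0)\big),\qquad
\frac{\partial F}{\partial k_j}=\int_0^{s_j}\big(c(r)-c(0)\big)\,dr .
\end{gather*}
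The last formula also holds as a right derivative at $k_j=0$, that is, when a new
scale is added. Moreover $\mathcal Dc=0$, which at $r=0$ reads
\begin{equation}\label{zero}
\int\frac{c(s)-c(0)}s\,\nu(ds)=x\,c(0).
\end{equation}
\end{Le}

\begin{proof}
For $z=\rho e^{i\vartheta}$ with $\pi/4\le|\vartheta|\le\pi/2$,
\[
\frac{\partial}{\partial\rho}\operatorname{Re}\big(-\log(1-z)-z\big)
=\frac{\rho(\cos2\vartheta-\rho\cos\vartheta)}{|1-z|^2}\le0 .
\]
So every summand of $\Lambda(t)$ has nonpositive real part if
$\pi/4\le|\arg t|\le\pi/2$. Outside a fixed bounded part of the contour we thus
have $|e^{\Lambda(t)-xt}|\le e^{-x\operatorname{Re}t}$. This justifies all
differentiations under the integral and the integration by parts below.

We have $F=\langle1/t\rangle$. For $\tau>0$ this is Laplace inversion along
$\operatorname{Re}t=t_0$ followed by Cauchy's theorem, since $e^{\tau^2t^2/2}$
decays rapidly between that line and the rays. The case $\tau=0$ follows by
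dominated convergence. The four derivatives now follow from
\[
\frac1t\frac{\partial\Lambda}{\partial(\tau^2)}=\frac t2,\qquad
\frac1t\frac{\partial\Lambda}{\partial s_j}=k_j\Big(\frac1{1-s_jt}-1\Big),\qquad
\frac1t\frac{\partial\Lambda}{\partial k_j}
=\int_0^{s_j}\Big(\frac1{1-rt}-1\Big)dr .
\]
In particular $c(0)$ is the density of $Y$ at $x$. It is positive, because $Y$ is
centred and has a normal or gamma summand. Finally,
$\langle g'+(\Lambda'-x)g\rangle=0$ for $g(t)=1/(1-rt)$. Inserting
\[
\langle g'\rangle=r\,(rc(r))',\qquad
\Lambda'(t)g(t)=\int\frac{t\,\nu(ds)}{(1-st)(1-rt)}
=\int\Big(\frac1{1-rt}-\frac1{1-st}\Big)\frac{\nu(ds)}{r-s}
\]
gives $\mathcal Dc=0$.
\end{proof}

If $m_3>0$, we can rescale $Y$ so that $m_2=m_3$. We call the common value $k$.
Then $Y$ has the first three moments of a centred gamma variable with shape $k$.
In this normalization define, for $\theta\in\R$,
\begin{align*}
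h_\theta(r)&=k\Big(\frac{c(r)}{c(0)}-1\Big)-(x-\theta)r-\theta r^2,\\
p_\theta(r)&=\theta u(r)+v(r),\qquad u(r)=3r^2-(x+2)r+x+k,\qquad
v(r)=2xr+k-x^2 .
\end{align*}
The polynomial $p_\theta$ is nonzero and has degree at most two. The function
$h_\theta$ describes the derivatives of the Lagrangian
\[
\mathcal L_\theta=F-\frac{c(0)}k
\Big(\frac{x-\theta}2\,m_2+\frac\theta3\,m_3\Big),
\]
in which the coefficients of $m_2$ and $m_3$ are held fixed. Indeed, by
Lemma~\ref{deriv},
\begin{equation}\label{lagr}
\frac{\partial\mathcal L_\theta}{\partial s_j}=\frac{c(0)}k\,k_j\,h_\theta(s_j),
\qquad
\frac{\partial\mathcal L_\theta}{\partial k_j}
=\frac{c(0)}k\int_0^{s_j}h_\theta(r)\,dr .
\end{equation}
The next lemma is the central step.

\begin{Le}\label{ode}
Let $m_2=m_3=k$, and suppose that $h_\theta(s_j)=0$ for all $j$. For $r>0$ put
\[
M(r)=r\exp\Big(\frac xr-\frac{\tau^2}{2r^2}\Big)
\prod_j\Big(\Big|1-\frac{s_j}r\Big|\,e^{s_j/r}\Big)^{k_j}.
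\]
\begin{itemize}
\item[a)] The function $Mh_\theta$ is continuous on $(0,R)$ and vanishes at the
scales. If $\tau>0$, it tends to $0$ as $r\downarrow0$. Away from the scales,
$M>0$ and
\begin{equation}\label{odeeq}
(Mh_\theta)'(r)=-M(r)\,p_\theta(r)/r .
\end{equation}
\item[b)] Suppose that $\tau=0$ and that there are finitely many scales, of which
$s_1$ is the smallest. With $y=x+\sum_jk_js_j$ and
\[
\Omega(r)=\int_0^\infty\frac{e^{-yt}}{1+rt}
\prod_j\Big(1+\frac{s_jrt}{s_j-r}\Big)^{-k_j}dt
\]
we have
\[
\int_0^{s_1}h_\theta(r)\,dr=\int_0^{s_1}r\,p_\theta(r)\,\Omega(r)\,dr .
\]
The function $\Omega$ is positive, bounded and decreasing on $(0,s_1)$.
\end{itemize}
\end{Le}

\begin{proof}
a) Using $m_2=m_3=k$, direct calculation gives
$\mathcal D\big(k+(x-\theta)r+\theta r^2\big)=r\,p_\theta(r)$. Since
$\mathcal Dc=0$, it follows that $\mathcal Dh_\theta=-r\,p_\theta$. As $h_\theta$
vanishes at $0$ and at all scales, this means
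\[
r^2h_\theta'(r)+\Big(r-x+\int\frac{\nu(ds)}{r-s}\Big)h_\theta(r)
=-r\,p_\theta(r).
\]
The term in large brackets equals $r^2M'(r)/M(r)$, which proves \eqref{odeeq}.
The other claims follow from the definition of $M$.

b) By \eqref{odeeq},
$h_\theta(\rho)=M(\rho)^{-1}\int_\rho^{s_1}M(r)p_\theta(r)r^{-1}dr$ for
$0<\rho<s_1$. The substitution $1/\rho=1/r+t$ shows that
$M(r)\int_0^rM(\rho)^{-1}d\rho=r^2\Omega(r)$. The integrand defining $\Omega$
decreases in $r$ and lies in $(0,e^{-yt}]$. Fubini's theorem gives the identity.
\end{proof}

We also need an elementary inequality for $p_\theta$. From now on
$L=L(k)=(2k)^{1/3}$.

\begin{Le}\label{poly}
Let $k\ge1/2$, $x\ge L-1/6$, $\theta<0$ and $p_\theta(L)<0$. If $0<\sigma\le1$ and
$\Omega$ is positive, bounded and decreasing on $(0,\sigma)$, then
$\int_0^\sigma r\,p_\theta(r)\Omega(r)\,dr<0$.
\end{Le}

\begin{proof}
It suffices to find $\theta'>\theta$ and $r_*\in[0,1]$ such that
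\begin{equation}\label{goal}
p_{\theta'}\le0\text{ on }(0,r_*),\qquad p_{\theta'}\ge0\text{ on }(r_*,1),
\qquad\int_0^1r\,p_{\theta'}(r)\,dr\le0 .
\end{equation}
To see this, note that $u(r)=3r^2-2r+k+x(1-r)\ge k-1/3>0$ on $[0,1]$, so
$p_\theta<p_{\theta'}$ there. Extend $\Omega$ by zero, and choose $\omega\ge0$
with $\Omega\ge\omega$ on $(0,r_*)$ and $\Omega\le\omega$ on $(r_*,1)$. Then
\[
\int_0^1rp_\theta\Omega\,dr<\int_0^1rp_{\theta'}\Omega\,dr
\le\omega\int_0^1rp_{\theta'}\,dr\le0 .
\]

Put $w=k+4x/3-x^2$. Then $\int_0^1ru\,dr=(1+2x+6k)/12$ and
$\int_0^1rv\,dr=w/2$. If $w\le0$, then $\theta'=0$ satisfies \eqref{goal},
because $v$ is increasing.

Let $w>0$. Then $v(L)=w+2x(L-2/3)>0>p_\theta(L)$. Hence $u(L)>0$, and
$\theta'=-v(L)/u(L)$ lies in $(\theta,0)$. The polynomial $p_{\theta'}$ is the
product of $L-r$ and an increasing linear function. As $L\ge1$, it has the sign
pattern in \eqref{goal}. The integral condition is
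$6w\,u(L)\le v(L)(1+2x+6k)$. Since
$6u(L)-(1+2x+6k)=(L-2/3)(18L-6x)-1$, it is equivalent to
\begin{equation}\label{ineq}
w\Big(18L-6x-\frac1{L-2/3}\Big)\le2x(1+2x+6k).
\end{equation}
We may assume that the bracket is positive. If $x$ is lowered to
$L-1/6\ge5/6$, both factors on the left increase and the right side decreases.
So it is enough to treat $x=L-1/6$. With $k=L^3/2$ and $\lambda=L-1\ge0$ we then
have
\begin{gather*}
w=\tfrac{11}{12}+\tfrac76\lambda+\tfrac12\lambda^2+\tfrac12\lambda^3
\ge\big(L-\tfrac23\big)\big(\tfrac{11}4-\tfrac{19}4\lambda\big),\\
2x(1+2x+6k)-w(18L-6x)
=-\tfrac{89}{36}+\tfrac72\lambda+\tfrac{33}2\lambda^2+\tfrac{21}2\lambda^3 .
\end{gather*}
Thus the right side of \eqref{ineq} exceeds the left side by at least
$\frac5{18}-\frac54\lambda+\frac{33}2\lambda^2$. This quadratic has negative
discriminant and is therefore positive.
\end{proof}

For $J\ge3$ let $\mathcal C_J$ be the class of variables \eqref{Y} with at most
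$J$ scales, such that the largest scale, if there is one, has shape at least
$1/2$. Every $G_b$ with finitely many nonzero $b_s$ belongs to some
$\mathcal C_J$, and so does every $K_{f,g}$.

For fixed $m_2$, the measures $\nu$ belonging to $\mathcal C_J$ form a weakly
compact set. Indeed, they are the measures
$w_0\delta_0+\sum_{j=1}^Jw_j\delta_{\sigma_j}$ with $w_j\ge0$,
$\sum_{j=0}^Jw_j=m_2$, $0\le\sigma_1\le\dots\le\sigma_J$ and
$\sigma_J^2\le2w_J$, and these parameters range over a compact set.

Let $\mathcal C_J(k)$ be the subclass with $m_2=m_3=k$. If a member has largest
scale $s$, then $s^3/2\le m_3\le s\,m_2$. Hence $1\le s\le L$, and in particular
$k\ge1/2$. For $k\ge1/2$ the subclass is nonempty, and by (C) the probability $F$
attains its maximum on it.

\begin{Le}\label{structure}
Let $k\ge1/2$ and $x\ge L-1/6$. Every maximizer of $\PP(Y>x)$ over
$\mathcal C_J(k)$ has exactly one scale.
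\end{Le}

\begin{proof}
Suppose that a maximizer has scales $s_1<\dots<s_\ell$ with $\ell\ge2$. Within
$\mathcal C_J$ we may vary all $s_j$ and the shape $k_1$ in both directions, and
also $\tau^2$ if $\tau>0$. The Jacobian determinant of $(m_2,m_3)$ with respect to
$(s_1,s_2)$ is $6k_1k_2s_1s_2(s_2-s_1)\ne0$. By the multiplier rule there are
$\eta,\theta\in\R$ such that, in these variables,
\[
\nabla F=\frac{c(0)}k\Big(\frac\eta2\nabla m_2+\frac\theta3\nabla m_3\Big).
\]
By Lemma~\ref{deriv}, the equations for the $s_j$ and for $\tau^2$ say that
$(c(s)-c(0))/s=c(0)(\eta+\theta s)/k$ on the support of $\nu$. Integrating and
using \eqref{zero} gives $\eta=x-\theta$. So $\mathcal L_\theta$ is stationary,
and \eqref{lagr} yields
\begin{equation}\label{stat}
h_\theta(s_j)=0\quad(j=1,\dots,\ell),\qquad\int_0^{s_1}h_\theta(r)\,dr=0 .
\end{equation}

Thus $Mh_\theta$ vanishes at $s_1,\dots,s_\ell$, at some point of $(0,s_1)$, and
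in the limit at $0$ if $\tau>0$. By \eqref{odeeq} and Rolle's theorem, $p_\theta$
has a root strictly between any two consecutive ones of these points. It has at
most two roots. Therefore $\ell=2$, $\tau=0$, $\theta\ne0$, and the roots satisfy
\[
0<r_1<s_1<r_2<s_2\le L .
\]

Suppose that $\theta>0$. Then $p_\theta<0$ on $(r_1,s_1)$, so $Mh_\theta$ increases
there to its value $0$ at $s_1$. Hence $h_\theta<0$ on $(r_1,s_1)$, and
\eqref{stat} gives $\int_0^{r_1}h_\theta\,dr>0$. Add the scale $r_1$ with a small
shape $\varepsilon>0$, and adjust $(s_1,s_2)$ by the implicit function theorem so
that $m_2=m_3=k$ is preserved. As $J\ge3$, this curve stays in
$\mathcal C_J(k)$. Along it $F-\mathcal L_\theta$ is constant. By \eqref{lagr}
and \eqref{stat}, the right derivative of $F$ at $\varepsilon=0$ is
$c(0)k^{-1}\int_0^{r_1}h_\theta\,dr>0$. This contradicts maximality.

Suppose that $\theta<0$. Then $p_\theta(L)<0$, as $L>r_2$. Also $s_1<1$, because
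$\nu/k$ is a probability measure with support $\{s_1,s_2\}$ and mean one.
Lemmas~\ref{ode} b) and \ref{poly} give $\int_0^{s_1}h_\theta\,dr<0$, which
contradicts \eqref{stat}.
\end{proof}

The last lemma concerns the gamma distribution alone. It is the source of the
constants $\alpha_0$ and $\alpha_1$. For a gamma variable $\Gamma$ with shape $k$
put $F(k,x)=\PP(\Gamma-k>x)$, and define $x_\alpha(k)$ by
$F(k,x_\alpha(k))=\alpha$. Thus $x_\alpha(k)=\sqrt k\,K_{2k;1-\alpha}$.

\begin{Le}\label{gamma}
Let $k\ge1/2$.
\begin{itemize}
\item[a)] If $0<\alpha\le\alpha_1$, then $x_\alpha(k)\ge L-1/6$.
\item[b)] If $\alpha_0\le\alpha\le\alpha_1$, $x=x_\alpha(k)$ and
$\theta=3x-6k\,x_\alpha'(k)$, then $p_\theta(0)<0$.
\end{itemize}
\end{Le}

\begin{proof}
We apply the preceding lemmas with $\nu=k\delta_1$. By Lemma~\ref{deriv}, the
level curve of $F$ through a point $(k,x)$ with $x>0$ has slope
\[
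S=S(k,x)=\int_0^1\Big(\frac{c(r)}{c(0)}-1\Big)dr .
\]
Put $\theta_0=(x^2-k)/(x+k)$ and $\varrho=\sqrt{3k}$. We first show that
\begin{equation}\label{slope}
S>\frac{3x-\theta_0}{6k}=\frac x{3k}+\frac{x+1}{6(x+k)}
\qquad\text{for }\ \frac12\le x\le\varrho+\frac23 .
\end{equation}
By \eqref{zero} we have $h_{\theta_0}(1)=0$. So Lemma~\ref{ode} b) applies and
gives
\[
kS-\frac x2+\frac{\theta_0}6=\int_0^1h_{\theta_0}(r)\,dr
=\frac1{x+k}\int_0^1\big[3(x^2-k)r-x^3+3kx+2k\big]\,r^2\Omega(r)\,dr .
\]
Let $\bar r$ be the mean of the probability density on $(0,1)$ proportional to
$r^2\Omega(r)$. Then \eqref{slope} amounts to
\[
H:=3(x^2-k)\bar r-x^3+3kx+2k>0 .
\]
Replacing $t$ by $t(1-r)/r$ in the definition of $\Omega$ gives
\[
r^2\Omega(r)=r(1-r)\int_0^\infty
\frac{e^{-(x+k)t(1-r)/r}}{(1+(1-r)t)(1+t)^k}\,dt .
\]
The integral increases in $r$, and $r(1-r)$ is symmetric about $1/2$. Hence
$1/2\le\bar r\le1$. There are three cases.
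\begin{itemize}
\item If $1/2\le x\le\sqrt k$, then $\bar r\le1$ gives
$H\ge3x^2+x(k-x^2)+k(2x-1)>0$.
\item If $\sqrt k\le x\le\varrho$, then $H\ge2k>0$.
\item If $x=\varrho+\delta$ with $0\le\delta\le2/3$, then $\bar r\ge1/2$ gives
\[
H\ge\big(\tfrac53-2\delta\big)\varrho^2+3\delta(1-\delta)\varrho
+\delta^2\big(\tfrac32-\delta\big)>0 .
\]
\end{itemize}
This proves \eqref{slope}. Along a smooth curve $x(k)>0$, the derivative of
$F(k,x(k))$ is $c(0)(S-x'(k))$. We use this for two curves, both of which lie in
the range of \eqref{slope} for $k\ge1/2$.

a) For $x(k)=L-1/6$ we have $x'(k)=L/(3k)$, and
\[
S-x'(k)>\frac{x+1}{6(x+k)}-\frac1{18k}>0 .
\]
Hence $F(k,L-1/6)\ge F(1/2,5/6)=\PP(\chi_1^2>8/3)=\alpha_1$, which proves a).

b) For $x(k)=\varrho+2/3$ we have $x'(k)=\varrho/(2k)$, and
\[
6k(x+k)\big(S-x'(k)\big)>2x^2+3kx+k-3\varrho(x+k)
=\tfrac23\varrho+\tfrac89>0 .
\]
So $F(k,\sqrt{3k}+2/3)$ increases in $k$. By the central limit theorem its limit
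is $\alpha_0$. Hence $x_\alpha(k)\le\varrho+2/3$ for $\alpha\ge\alpha_0$. Together
with a), this shows that \eqref{slope} applies at $x=x_\alpha(k)$, where
$S=x_\alpha'(k)$. It gives $\theta<\theta_0$, and so
$p_\theta(0)=(x+k)(\theta-\theta_0)<0$.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{main}]
a) For $Y$ as in \eqref{Y}, the Pearson critical value is
\[
q(m_2,m_3)=\frac{m_3}{m_2}\,x_\alpha\Big(\frac{m_2^3}{m_3^2}\Big)\quad(m_3>0),
\qquad q(m_2,0)=\sqrt{m_2}\,\Phi^{-1}(1-\alpha).
\]
This function is continuous, at $m_3=0$ by the central limit theorem. Put
$\Psi(Y)=\PP(Y>q(m_2,m_3))$. Then $\Psi$ is invariant under rescaling of $Y$, and
$\Psi(G_b)$ is the probability in the theorem.

At a point with $m_2=m_3=k\ge1/2$, let $x$ and $\theta$ be as in
Lemma~\ref{gamma} b). There
\[
\frac{\partial q}{\partial m_2}=3x_\alpha'(k)-\frac xk=\frac{x-\theta}{2k},\qquad
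\frac{\partial q}{\partial m_3}=\frac xk-2x_\alpha'(k)=\frac\theta{3k}.
\]
Since $\partial F/\partial x=-c(0)$, the first derivatives of $\Psi$ at this point
are those of $\mathcal L_\theta$, given in \eqref{lagr}.

By compactness and (C), $\Psi$ attains its maximum over $\mathcal C_J$. Let $Y$ be
any maximizer that is not normal, rescaled so that $m_2=m_3=k$. Then $Y$ also
maximizes $\PP(Y>x)$ over $\mathcal C_J(k)$ for $x=x_\alpha(k)$. By
Lemmas~\ref{gamma} a) and \ref{structure}, it has a single scale $s_1$. We may
move $s_1$, or add a scale $r<s_1$ with a small shape, without leaving
$\mathcal C_J$. Hence \eqref{lagr} gives
\begin{equation}\label{last}
h_\theta(s_1)=0,\qquad\int_0^rh_\theta(\rho)\,d\rho\le0\quad(0<r<s_1).
\end{equation}
Suppose that $\tau>0$. By Lemma~\ref{ode} a), $Mh_\theta$ tends to $0$ at $0$. It
is strictly increasing near $0$, since $p_\theta(0)<0$ by Lemma~\ref{gamma} b).
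So $h_\theta(r)>0$ for small $r>0$, which contradicts \eqref{last}. Therefore
$\tau=0$.

Every maximizer is thus a normal or a centred gamma variable, and for these
$\Psi=\alpha$. We have shown that
\begin{equation}\label{Psi}
\Psi\le\alpha\text{ on }\mathcal C_J,\text{ with equality if and only if }
\nu\text{ is concentrated in one point.}
\end{equation}
This proves a) for sequences $b$ with finitely many nonzero terms.

If $Y$ has infinitely many scales and the largest has shape at least $1/2$, then
$\Psi(Y)\le\alpha$ follows by truncating the sum \eqref{Y} and using (C). Suppose
that equality holds, and rescale as before. Each scale is isolated, and moving it
slightly cannot increase $\Psi$. Hence $h_\theta(s_j)=0$ for all $j$. By
\eqref{odeeq} and Rolle's theorem, $p_\theta$ then has infinitely many roots,
which is impossible. So the inequality is strict in this case.

b) Let $b=(\varepsilon,0,\dots)$ with $0<\varepsilon<1$, so that
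$f=f(b)=\varepsilon^{-6}$. The third and fourth cumulants of $G_b$ are
$\sqrt8\,\varepsilon^3$ and $12\varepsilon^4$. The function
\[
\varepsilon\mapsto\PP(G_b>x)
=1-\E\,\Phi\Big(\frac{x-\varepsilon K_1}{\sqrt{1-\varepsilon^2}}\Big)
\]
has a bounded fifth derivative near $0$, uniformly for bounded $x$. Taylor's
formula gives
\[
\PP(G_b>x)=1-\Phi(x)+\Phi'(x)\Big[\frac{\sqrt2}3\varepsilon^3(x^2-1)
+\frac{\varepsilon^4}2(x^3-3x)\Big]+O(\varepsilon^5).
\]
With $z=\Phi^{-1}(1-\alpha)$, the classical Cornish--Fisher expansion of the
$\chi^2$ quantile is
\[
K_{f;1-\alpha}=z+\frac{\sqrt2}{3\sqrt f}(z^2-1)+O(1/f)
=z+\frac{\sqrt2}3\varepsilon^3(z^2-1)+O(\varepsilon^6).
\]
Combining the two expansions,
\[
\PP(G_b>K_{f;1-\alpha})
=\alpha+\tfrac12\Phi'(z)\,z(z^2-3)\,\varepsilon^4+O(\varepsilon^5).
\]
For $\alpha<\alpha_0$ we have $z>\sqrt3$, and the first claim follows.

Now fix $\varepsilon$ and let $\alpha\to0$. Then
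$K_{f;1-\alpha}\sim\sqrt2\,\varepsilon^3\log(1/\alpha)$. As $x\to\infty$,
\[
\PP(G_b>x)\ge\tfrac12\PP(\varepsilon K_1>x)
=\exp\Big(-\frac{(1+o(1))\,x}{\sqrt2\,\varepsilon}\Big).
\]
So $\PP(G_b>K_{f;1-\alpha})\ge\alpha^{\varepsilon^2+o(1)}$. Choosing
$\varepsilon^2<\gamma$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{alllevels}]
The law of $K_{f,g}$ is continuous and its support is an interval. By (C), its
quantiles are therefore continuous in $(f,g)$. Its only scale is at most
$\sqrt2f^{-1/6}$, so it tends to the standard normal law as $f\to\infty$,
uniformly in $g$. Hence $f\mapsto K^+_{f;1-\alpha}$ is well defined and continuous
on $[1,\infty]$. By (C), it suffices to prove the first claim for $b\ne0$ with
finitely many nonzero terms.

Put $f=f(b)$, $k=f/2$ and $x=\sqrt k\,K^+_{f;1-\alpha}$. Then $\sqrt k\,G_b$ lies
in $\mathcal C_J(k)$ for some $J$, and $x\ge x_\alpha(k)\ge L-1/6$ by
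Lemma~\ref{gamma} a). By Lemma~\ref{structure},
$\PP(\sqrt k\,G_b>x)\le\PP(Y>x)$ for some
$Y=\tau Z+s_1(\Gamma_1-k_1)\in\mathcal C_J(k)$. Let $g=2k_1\ge1$. The equations
$m_3=k$ and $m_2=k$ give $s_1=(f/g)^{1/3}$ and $\tau^2=k(1-(g/f)^{1/3})$. So
$g\le f$, and $Y/\sqrt k$ has the law of $K_{f,g}$. By the definition of
$K^+_{f;1-\alpha}$ it follows that $\PP(Y>x)\le\alpha$.

If $\alpha_0\le\alpha\le\alpha_1$, then \eqref{Psi} applied to $K_{f,g}$ gives
$K_{f,g;1-\alpha}\le K_{f;1-\alpha}$, with equality for $g=f$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{est}]
By Jensen's inequality it suffices to consider one labelling. The $\vxi_\ell$ are
i.i.d., and $\vZ_{12},\vZ_{34},\vZ_{56}$ are independent with law
$\mathcal N_D(\boldsymbol0,\vT\vV_N\vT)$. So the three kernels have means
$t_1,t_2,t_3$, and the first has variance $2t_2$. Given $\vZ_{12}$, the product
$\vZ_{12}^\top\vZ_{34}$ is centred normal. Its conditional variance is $t_2$ times
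a convex combination of $\chi_1^2$ variables. Hence
\[
\E(\vZ_{12}^\top\vZ_{34})^4\le9t_2^2,\qquad
\E(\vZ_{12}^\top\vZ_{34})^6\le225\,t_2^3 .
\]
By H\"older's inequality, the second and third kernels thus have variances at
most $9t_2^2$ and $225t_2^3$. The variance of a U-statistic of order $r$ in $n$
i.i.d.\ observations is at most $r/n$ times that of its kernel
\citep{hoeffding}, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tests}]
Every subsequence has a further subsequence along which $\beta$ converges
coordinatewise to some $b\in\mathcal B$. Along it, (C) shows that
$\widetilde W_N\to G_b$ in law and $1/f_P\to1/f(b)$. By Lemma~\ref{est},
$(B_j-t_j)/t_2^{j/2}\to0$ in probability for $j=1,2,3$. Hence $W_N\to G_b$ in law
and $1/\hat f_P\to1/f(b)$ in probability. Both critical values are continuous
functions of $1/\hat f_P\in[0,\infty)$, and $G_b$ has a continuous law. Therefore
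\begin{equation}\label{limit}
\E\varphi_N\to\PP\big(G_b>K_{f(b);1-\alpha}\big),\qquad
\E\varphi_N^+\to\PP\big(G_b>K^+_{f(b);1-\alpha}\big).
\end{equation}
The level bounds in a) and c) follow from Theorems~\ref{main} a) and
\ref{alllevels}.

Along the same subsequence, the left side of \eqref{exact} tends to
$\sum_sb_s^4-(\sum_sb_s^3)^2$. This is the variance of the probability measure
$\sum_sb_s^2\delta_{b_s}+(1-\sum_sb_s^2)\delta_0$, which is zero exactly if $b$ is
flat. So \eqref{exact} holds if and only if all limit points $b$ are flat. By
\eqref{limit} and the equality case of Theorem~\ref{main} a), this is equivalent
to $\E\varphi_N\to\alpha$.

For b), take $\varepsilon$ from Theorem~\ref{main} b), let $D\to\infty$, and let
$\vT$ be the identity. Choose diagonal matrices $\vSigma_i$ such that $\vV_N$ has
one eigenvalue $\varepsilon$ and $D-1$ eigenvalues
$((1-\varepsilon^2)/(D-1))^{1/2}$. Then $\beta\to(\varepsilon,0,\dots)$
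coordinatewise, and \eqref{limit} gives the claim.
\end{proof}

\end{document}
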